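# A Coupon-Collector Proof of the Redundancy Bounds for Constrained Pattern Compressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lou and Farnoud showed that a pattern compressor that sees only the number of distinct symbols loses on the order of $\log\min(k,n/\log n)$ bits per symbol on i.i.d. sequences of length $n$ over $k$ letters, both on average and in the worst case. They also showed that the dictionary compressor of data deduplication attains this order. We give a short proof of these results, including the leading constants. All the lower bounds come from one observation: after every symbol has appeared, such a compressor cannot distinguish between the possible continuations of the pattern. The only estimates needed are the entropy of a skewed source and the mean waiting time of a coupon collector. The argument shows that the minimax redundancies are $(1+o(1))\,n\log\min(k,n)$, uniformly in $k\ge2$.**

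## I. Introduction

A lossless compressor for a finite set $\mathcal X$ can be identified with a function $q\ge0$ on $\mathcal X$ of total mass at most 1, which spends $\log(1/q(x))$ bits on the outcome $x$. If the source is known only to lie in a class $\mathcal P$, the cost of using $q$ is measured by its *worst-case* and *average-case* redundancies,

$$\hat R(q)=\sup_{p\in\mathcal P}\max_{x\in\mathcal X}\log\frac{p(x)}{q(x)},\qquad \bar R(q)=\sup_{p\in\mathcal P}\sum_{x\in\mathcal X}p(x)\log\frac{p(x)}{q(x)}.$$

For a set $\mathcal Q$ of compressors, $\hat R(\mathcal Q)$ and $\bar R(\mathcal Q)$ denote the infima over $q\in\mathcal Q$.

For large alphabets, Orlitsky, Santhanam and Zhang [1] proposed compressing the *pattern* of a sequence, which records only which positions carry equal symbols. Patterns of i.i.d. sequences of length $n$ have redundancy $n^{1/3}$ up to logarithmic factors [2]. Data deduplication, analyzed in [3], [4], encodes patterns more crudely. It marks each chunk of data as new or old, and describes an old chunk by a pointer whose length depends only on the size of the dictionary.

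Lou and Farnoud [5] determined the cost of this restriction. They gave lower bounds under a block constraint and under a sequential constraint, and an upper bound of the same order for the deduplication compressor. Their worst-case proof combines a constrained form of Shtarkov's sum [6], a bound from [1] on maximum pattern probabilities, Stirling's approximation, and an estimate for Stirling numbers of the second kind [7]. Their average-case proof is separate. It uses a reduction to flattened distributions, a decomposition of the divergence, and [7] again. The results for the sequential constraint and the upper bound are stated in [5] without proof.

We derive all of these lower bounds from a single inequality, Lemma 1, which needs none of those tools. The matching upper bounds, in Theorem 4, follow directly from the definitions. For completeness, we also prove the identity between the two worst-case redundancies stated in [5], and we determine the redundancies to within $O(n)$. Neither addition is used in the main proof.

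We keep the following ideas from the proof of [5, Theorem 4]: the source has one heavy symbol and many light ones, all of them are likely to appear, and the pattern entropy is bounded by the sequence entropy. Our counting step is the folklore proof that an $n$-set has at least $m^{n-m}$ partitions into $m$ blocks. The simplification comes from starting this count at the coupon collector's stopping time [8], which gives an inequality valid for every outcome. We have not seen the proofs omitted from [5], and they may share steps with ours.

## II. Preliminaries and Notation

Throughout, $\log=\log_2$, $\ln=\log_e$, $[m]=\{1,\dots,m\}$, and $h$ is the binary entropy function. The alphabet is $[k]$. We assume $k\ge2$, since there is only one pattern when $k=1$, and we put

$$\kappa=\min(k,n).$$

Asymptotic notation refers to $n\to\infty$ and is uniform in $k$.

### A. Patterns and their distributions

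The pattern $\Psi(x^n)$ of $x^n=x_1\cdots x_n$ is obtained by renaming the symbols $1,2,\dots$ in order of first appearance. For example, $\Psi(\mathit{banana})=123232$. For a pattern $\boldsymbol\psi$, let $N_i(\boldsymbol\psi)$ be the number of distinct integers in its first $i$ positions, and let $N=N_n$. An entry equal to some earlier entry is a *repeat*.

From now on, $\mathcal X$ is the set of patterns of length $n$ with $N\le k$, or equivalently $N\le\kappa$. The class $\mathcal P$ consists of the laws $p_{\boldsymbol\theta}$ of $\Psi(X^n)$, where the $X_i$ are i.i.d. with distribution $\boldsymbol\theta$ on $[k]$.

### B. Constrained compressors and the bounds to be proved

As in [5], $\mathcal Q_1$ is the set of compressors for which $q(\boldsymbol\psi)$ depends only on $N$. The set $\mathcal Q_2$ consists of those for which it depends only on $(N_1,\dots,N_n)$, that is, on the positions of the first occurrences. Requiring total mass exactly 1 would give the same infima, because normalizing preserves both constraints and cannot increase redundancy.

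Since $\mathcal Q_1\subseteq\mathcal Q_2$ and $\bar R(q)\le\hat R(q)$,

$$\bar R(\mathcal Q_2)\le\bar R(\mathcal Q_i)\le\hat R(\mathcal Q_i)\le\hat R(\mathcal Q_1),\qquad i=1,2.\tag{1}$$

The deduplication compressor $q_d\in\mathcal Q_2$ is sequential. After a prefix with $j$ distinct integers, it assigns probability $1/2$ to the new integer and $1/(2j)$ to each old one.

Table I lists the bounds of [5]. Each entry is to be multiplied by $1+o(1)$. Here $L=\log n-\log\log n$, and $\epsilon,\delta\in(0,1)$ are fixed.

**Table I.** The bounds of Lou and Farnoud.

| Result in [5] | Range of small $k$ | Bound for small $k$ | Bound for other $k$ |
|---|---|---|---|
| Thm. 3: $\hat R(\mathcal Q_1)\ge$ | $k\le \frac n{\ln n}$ | $n\log k-k\log n$ | $nL$ |
| Thm. 4: $\bar R(\mathcal Q_1)\ge$ | $k<(\frac n{\ln n})^{1-\epsilon}$ | $n\log k-(\log e)k(\ln n)^2$ | $(1-\epsilon)nL$ |
| Thm. 6: $\bar R(\mathcal Q_2)\ge$ | $k<(\frac n{\ln n})^{1-\epsilon}$ | $(1-\delta)n\log k-\frac{\log e}{\delta}k(\ln n)^2$ | $(1-\delta-\epsilon)nL$ |
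| Thm. 7: $\hat R(q_d)\le$ | $k<\frac n{\log n}$ | $n\log k-k\log n+n+\frac{(\log e)k^2}{n-k}$ | $nL+\frac{(\log e)n}{(\log n)^2}$ |

## III. Lower Bounds on Constrained Redundancies

### A. One bound for both constraints

By (1), it suffices to bound $\bar R(\mathcal Q_2)$ from below.

**Lemma 1.** *For every $q\in\mathcal Q_2$, every integer $2\le m\le k$ and every $\alpha\in(0,1)$,*

$$\bar R(q)\ge\left(1-\alpha-h(\alpha)-\frac{m(1+\ln m)}{\alpha n}\right)n\log m.$$

*Proof:* Generate $X_1,X_2,\dots$ independently as follows. Toss a coin with heads probability $\alpha$. On heads, output a uniform element of $[m]$, and on tails, output 1. Let $\boldsymbol\psi=\Psi(X^n)$. The entropy of $X_1$ is at most the joint entropy of $X_1$ and its coin, so

$$H(\boldsymbol\psi)\le nH(X_1)\le n\big(h(\alpha)+\alpha\log m\big).\tag{2}$$

Let $T$ be the first time by which all $m$ symbols have appeared. While $j$ symbols are missing, each draw yields one of them with probability at least $j\alpha/m$, so this stage lasts at most $m/(j\alpha)$ draws on average. Hence

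$$\mathbb E T\le\sum_{j=1}^m\frac m{j\alpha}\le\frac{m(1+\ln m)}\alpha.\tag{3}$$

If $T\le n$, replace the last $n-T$ entries of $\boldsymbol\psi$ by arbitrary elements of $[m]$. This gives $m^{n-T}$ different patterns, all with the same first occurrences as $\boldsymbol\psi$. They all receive the mass $q(\boldsymbol\psi)$, and the total mass is at most 1. Therefore

$$\log\frac1{q(\boldsymbol\psi)}\ge(n-T)\log m.\tag{4}$$

If $T>n$, then (4) holds because its right side is negative. Taking expectations,

$$\bar R(q)\ge\mathbb E\log\frac1{q(\boldsymbol\psi)}-H(\boldsymbol\psi)\ge(n-\mathbb ET)\log m-H(\boldsymbol\psi).$$

The lemma follows from (2), (3) and $\log m\ge1$. ■

**Theorem 2.** *For $i=1,2$, both $\bar R(\mathcal Q_i)$ and $\hat R(\mathcal Q_i)$ are at least $(1-o(1))\,n\log\kappa$.*

*Proof:* For large $n$, apply Lemma 1 with

$$\alpha=\frac1{\log n},\qquad m=\min\left(k,\left\lfloor\frac n{(\log n)^3}\right\rfloor\right).$$

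The three subtracted terms tend to 0, the last being at most $(1+\ln n)/(\log n)^2$. Moreover, either $m=k=\kappa$, or $\log m=(1-o(1))\log n\ge(1-o(1))\log\kappa$. Now use (1). ■

Theorem 2 implies the first three rows of Table I, because each of their entries is at most $n\log\kappa$ in its range. For small $k$, this is clear since $\kappa=k$. For the other $k$, we have $\log\kappa\ge L$ in the first row and $\log\kappa\ge(1-\epsilon)L$ in the next two. Theorem 2 also shows that the loss $\delta$ in the third row is unnecessary.

### B. Equality of the worst-case redundancies

The next statement is [5, Theorem 5]. Its proof uses the extremal patterns from the proof of [5, Theorem 3] and a special case of Muirhead's inequality [9], which we verify directly.

**Theorem 3.** *For all $n$ and $k$, $\hat R(\mathcal Q_1)=\hat R(\mathcal Q_2)$.*

*Proof:* Suppose $\boldsymbol\psi$ has $m$ distinct integers and $j$ occurs $1+a_j$ times. Put $r=\sum_j a_j=n-m$, and let $\boldsymbol\psi^*$ be $\boldsymbol\psi$ with every repeat changed to 1. Summing over injections $f:[m]\to[k]$ and writing $w_f=\prod_j\theta_{f(j)}$, we have

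$$p_{\boldsymbol\theta}(\boldsymbol\psi)=\sum_f w_f\prod_j\theta_{f(j)}^{a_j},\qquad p_{\boldsymbol\theta}(\boldsymbol\psi^*)=\sum_f w_f\,\theta_{f(1)}^{r}.$$

The second sum depends on $\boldsymbol\psi$ only through $m$, and by symmetry it is unchanged if $\theta_{f(1)}^r$ is replaced by $\theta_{f(j)}^r$. For $r>0$, the weighted AM–GM inequality gives $\prod_j\theta_{f(j)}^{a_j}\le\sum_j\frac{a_j}r\theta_{f(j)}^r$. Hence $p_{\boldsymbol\theta}(\boldsymbol\psi)\le p_{\boldsymbol\theta}(\boldsymbol\psi^*)$, which also holds trivially for $r=0$.

Given $q\in\mathcal Q_2$ with $\hat R(q)=R<\infty$, define $q'(\boldsymbol\psi)=2^{-R}\sup_{\boldsymbol\theta}p_{\boldsymbol\theta}(\boldsymbol\psi^*)$. Then

$$2^{-R}\sup_{\boldsymbol\theta}p_{\boldsymbol\theta}(\boldsymbol\psi)\le q'(\boldsymbol\psi)\le q(\boldsymbol\psi^*)=q(\boldsymbol\psi).$$

The upper bound shows that $q'$ has total mass at most 1, so $q'\in\mathcal Q_1$. The lower bound shows that $\hat R(q')\le R$. Thus $\hat R(\mathcal Q_1)\le\hat R(\mathcal Q_2)$, and (1) gives the reverse inequality. ■

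## IV. Two Sequential Compressors

Besides $q_d$, consider the pattern distribution $q_u$ of the uniform source on $\kappa$ symbols. After a prefix with $j$ distinct integers, it assigns probability $1/\kappa$ to each old integer and $1-j/\kappa$ to the new one.

**Theorem 4.** *The compressor $q_u$ belongs to $\mathcal Q_1$, and for all $n$ and $k$,*

$$\hat R(q_u)\le n\log\kappa,\qquad\hat R(q_d)\le n\log\kappa+n.$$

*Consequently, $\bar R(\mathcal Q_i)$ and $\hat R(\mathcal Q_i)$ equal $(1+o(1))\,n\log\kappa$ for $i=1,2$.*

*Proof:* We have $q_u(\boldsymbol\psi)=\kappa(\kappa-1)\cdots(\kappa-N+1)/\kappa^n$, which depends only on $N$ and is at least $\kappa^{-n}$. Each of the $n$ factors of $q_d(\boldsymbol\psi)$ is at least $1/(2\kappa)$. Since $p_{\boldsymbol\theta}(\boldsymbol\psi)\le1$, both bounds follow. The last claim follows from (1) and Theorem 2. ■

This gives the last row of Table I, because its entries are at least $(1-o(1))(n\log\kappa+n)$. For $k\ge n/\log n$, the entry is $(1+o(1))\,n\log n$. For $k<n/\log n$, the only negative term has size $k\log n=o(n\log k)$. Indeed, $k\log n=o(n)$ if $k\le\sqrt n$, and otherwise $k\log n<n$ while $\log k>\frac12\log n$.

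Theorems 3–7 of [5] are now proved.

## V. The Second-order Term

The term $\log\log n$ in Table I is absorbed by the factor $1+o(1)$. Counting the repeats before time $T$ as well shows that this term is in fact correct, even in the average case.

**Theorem 5.** *Let $m=\min(k,\lfloor n/\log n\rfloor)$. For all sufficiently large $n$ and all $k\ge2$, the quantities $\bar R(\mathcal Q_i)$, $\hat R(\mathcal Q_i)$ for $i=1,2$, and $\hat R(q_d)$ lie between $n\log m-6n$ and $n\log m+2n$.*

*Proof:* By (1) and Theorem 3, it suffices to bound $\bar R(\mathcal Q_2)$ from below and $\hat R(q_d)$ from above. Let $r_j$ be the number of repeats in $\boldsymbol\psi$ that are preceded by exactly $j$ distinct integers. Each of them can be changed to any element of $[j]$, so $W=\prod_j j^{r_j}$ patterns have the same first occurrences as $\boldsymbol\psi$. Hence $q(\boldsymbol\psi)\le1/W$ for every $q\in\mathcal Q_2$. Also, $q_d(\boldsymbol\psi)=2^{-n}/W$ by definition.

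For the lower bound, use the source of Lemma 1 with $\alpha=1/\log n$. By (2), $H(\boldsymbol\psi)\le2n$. As in (3), $\mathbb E r_j\le m/(\alpha(m-j))$ for $j<m$. The inequality $t\le\sinh t$ at $t=\frac12\ln(m/j)$ gives $\ln(m/j)\le(m-j)/\sqrt{mj}$. Therefore

$$\mathbb E\sum_{j<m}r_j\log\frac mj\le\frac{\log e}\alpha\sum_{j<m}\sqrt{\frac mj}\le\frac{2m\log e}\alpha\le3n.$$

Since $\sum_jr_j\ge n-m$ and $m\log m\le n$, we obtain $\mathbb E\log W\ge n\log m-4n$. Subtracting $H(\boldsymbol\psi)$ proves the lower bound.

For the upper bound, $\log(1/q_d(\boldsymbol\psi))\le n+(n-N)\log N$, which suffices if $N\le m$. If $N=xm$ with $x>1$, then $m=\lfloor n/\log n\rfloor$, so $m\log m\ge n/2$ for large $n$. In that case

$$(n-N)\log N\le n\log m+n\left(\log x-\frac x2\right)\le n\log m+n.$$

■

## VI. Conclusion

A source of low entropy can reveal all $m$ of its symbols early. From then on, a compressor that tracks only the dictionary size must spend $\log m$ bits on each position. This accounts for the whole leading term of the redundancy, under both constraints and for both criteria. For $k\ge n/\log n$, Theorem 5 gives the sharper value $n(\log n-\log\log n)+O(n)$. The coefficient of the linear term is not determined here.
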